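# The Non-Gaussianity Threshold for Efficient Linear Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear acyclic causal model is identified by observational data as soon as its noises are non-Gaussian. Existing polynomial-time guarantees ask for more, such as a gap in a low-order cumulant or a lower bound on the dependence between regression residuals. We determine how much non-Gaussianity is needed, on its own, to make the problem tractable. Suppose that each of the $d$ standardized noises is at Wasserstein distance at least $\Delta$ from the Gaussian. We give an algorithm that estimates all causal coefficients in time $e^{O(1/\Delta^2)}$ times a fixed polynomial, with no sparsity or faithfulness assumption. Its runtime is therefore polynomial when $\Delta\gtrsim 1/\sqrt{\log d}$. We also prove that this order is the threshold. If $\Delta=o(1/\sqrt{\log d})$, no polynomial statistical query algorithm exists, and no polynomial-time algorithm exists unless sparse noisy parities can be learned with an exponent independent of their sparsity.

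## 1 INTRODUCTION

Observational data rarely settle which variables cause which. Methods based on conditional independence recover a causal graph only up to Markov equivalence, and they rely on faithfulness (Spirtes et al., 2000). Restricting the model can remove this ambiguity. The best-known example is the linear non-Gaussian acyclic model (LiNGAM, Shimizu et al., 2006), in which independent non-Gaussian noises identify every edge and its weight.

Many algorithms have been designed for this model. ICA-LiNGAM (Shimizu et al., 2006) reduces it to independent component analysis (ICA, Comon, 1994). DirectLiNGAM (Shimizu et al., 2011) repeatedly selects a variable that is independent of the residuals of the others. Laplante et al. (2026) use the Wasserstein distance to the Gaussian as their criterion. Finite-sample guarantees are given by Wang and Drton (2020), Zhao et al. (2022) and Oh et al. (2025). These assume that a moment or dependence statistic separates correct candidates from incorrect ones. Another line of work replaces non-Gaussianity by conditions on the noise variances (Ghoshal and Honorio, 2018).

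A separation assumption, however, constrains the graph and the noises jointly, whereas identifiability only constrains each noise separately. Provable ICA methods do make assumptions of the second kind. Frieze et al. (1996) require a gap in the fourth cumulant. Goyal et al. (2014) allow a gap at any order, but the exponent of $d$ then grows with that order. Since a law at distance $\Delta$ from the Gaussian can match more and more Gaussian moments as $\Delta$ decreases, these results give no polynomial bound when $\Delta\to0$, however slowly. To our knowledge, it has remained open whether distance from Gaussianity alone makes LiNGAM efficiently learnable.

We answer this question. Acyclicity can be exploited to obtain a polynomial whose degree does not depend on $\Delta$, at the price of a factor $e^{O(1/\Delta^2)}$. On the other hand, the problem becomes hard as soon as this factor is superpolynomial. In particular, under a standard hardness assumption, no algorithm runs in time polynomial in both $d$ and $1/\Delta$.

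Section 2 sets up the problem and Section 3 presents the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 BACKGROUND

We observe $n$ independent copies of a vector $X\in\mathbb R^d$, $d\ge2$, satisfying
$$X_j=\sum_{i}B_{ji}X_i+\sigma_js_j,\qquad j\in[d].\tag{1}$$
Here $\sigma_j>0$, and the graph with an edge $i\to j$ whenever $B_{ji}\ne0$ is acyclic. Fix a constant $K\ge3$.

**Assumption 1 (The class $\mathcal L(d,\Delta,L)$).** Let $\Delta\in(0,1]$ and $L\geq1$. The noises $s_j$ are independent, have mean zero and variance one, and satisfy
$$\mathbb E e^{s_j^2/K^2}\le2,\qquad W_2\big(\mathrm{Law}(s_j),\mathcal N(0,1)\big)\ge\Delta .$$
The eigenvalues of $\mathrm{Cov}(X)$ lie in $[L^{-2},L^2]$.

The noise laws are unknown. They may differ from one another and need not have densities.

**The Learning Problem.** An algorithm *learns* the class if, for every model in it, it returns with probability at least $3/4$ a matrix $\hat B$ with $\max_{i,j}|\hat B_{ji}-B_{ji}|\le1/4$. Our lower bounds hold for this weak goal, and our algorithm achieves any prescribed accuracy.

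**Models of Computation.** Runtime counts operations on real numbers. A statistical query (SQ) algorithm (Kearns, 1998) sees no samples. It submits functions $f:\mathbb R^d\to[-1,1]$ and receives $\mathbb Ef(X)$ up to an adversarial error $\tau$. We call it polynomial if the number of queries and $1/\tau$ are both $d^{O(1)}$.

For general algorithms we need a hardness assumption. In the $k$-sparse noisy parity problem, one observes pairs $(x,y)$, where $x$ is uniform on $\{\pm1\}^N$ and $y$ is $\prod_{i\in S}x_i$ flipped independently with probability $1/4$. The goal is to find the set $S$, which has size $k$.

**Assumption 2 (Hardness of sparse parity).** There is no constant $C$ such that, for all sufficiently large $k$, a randomized algorithm solves this problem in time $O_k(N^C)$.

This is weaker than the usual conjecture that time $N^{\Omega(k)}$ is necessary. The best known algorithms take time $N^{\Theta(k)}$ (see Valiant, 2015).

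**Additional Notation.** We write $X=As$ with $A=(I-B)^{-1}\mathrm{diag}(\sigma)$. The rows of $A$ are $a_j$, and $W=A^{-1}$. Since $A_{jj}=\sigma_j$ and $W_{jj}=1/\sigma_j$, we have $\sigma_j\in[1/L,L]$. The standard basis vectors are $e_j$, the Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

## 3 RESIDUAL REWEIGHTING (RR)

Reweighting the data by a function of a single noise creates a new environment in which all the other noises keep their law. We detect noises through this invariance, using the weights $e^{\mathrm i\langle\xi,s\rangle}$.

**Definition 1 (Covariance shift).** For an isotropic random vector with characteristic function $\varphi$, let
$$M(\xi)=\varphi(\xi)\nabla^2\varphi(\xi)-\nabla\varphi(\xi)\nabla\varphi(\xi)^\top+\varphi(\xi)^2I .$$

Where $\varphi\neq0$, the matrix $M/\varphi^2$ is the difference between the original covariance and the reweighted one. From now on, $\varphi$ and $M$ refer to the vector $s$. Let $\varphi_j$ be the characteristic function of $s_j$, and set $m_j=\varphi_j\varphi_j''-(\varphi_j')^2+\varphi_j^2$.

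**Lemma 1 (Structure of the shift).** The matrix $M(\xi)$ is diagonal for every $\xi$, and $M(te_j)=m_j(t)e_je_j^\top$. Moreover, $\|M(\xi)-M(\xi')\|\le C|\xi-\xi'|$, where $C$ depends only on $K$.

**Lemma 2 (Non-Gaussianity forces a shift).** There are $C_0,C_1\ge1$, depending only on $K$, such that with $T=C_0/\Delta$ and $\mu=e^{-C_1/\Delta^2}$,
$$\max_{0\le t\le T}|m_j(t)|\ge\mu\quad\text{for all } j.$$

**RR Algorithm.** The two lemmas give a visible signal once we reweight along a nearly correct direction. Acyclicity supplies such a direction. Whichever noises have already been found, projecting them out of some observed variable leaves exactly one new noise.

> **Algorithm 1 (RR).**
>
> 1. Let $\hat\Sigma$ be the empirical second moment matrix of $X$. Set $Z=\hat\Sigma^{-1/2}X$ and $\hat a_j=\hat\Sigma^{1/2}e_j$. Let $\hat M$ be given by Definition 1 with the empirical characteristic function of $Z$. Initialize $\mathcal V=\emptyset$.
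> 2. Repeat $d$ times:
>    - For each $j$, let $u_j$ be the normalization of $\hat a_j-\sum_{v\in\mathcal V}\langle\hat a_j,v\rangle v$, skipping zero vectors.
>    - Scan all $j$, all $t$ in a grid of $[0,T]$ with mesh $c_0\mu$, and the four real symmetric matrices $H\in\{\pm\mathrm{Re}\,\hat M(tu_j),\pm\mathrm{Im}\,\hat M(tu_j)\}$.
>    - Stop at the first $H$ whose two largest eigenvalues differ by at least $\mu/2$ and whose top unit eigenvector $v$ satisfies $|\langle v,v'\rangle|\le1/2$ for all $v'\in\mathcal V$. Add $v$ to $\mathcal V$.
> 3. For $v\in\mathcal V$, set $w^v=\hat\Sigma^{-1/2}v$. Find a perfect matching between $\mathcal V$ and $[d]$ among the pairs $(v,j)$ with $|w^v_j|\ge1/(2L)$. If $v$ is matched to $j$, return $\hat B_j=e_j-w^v/w_j^v$ as row $j$ of $\hat B$.

Here $c_0$ is a small constant depending only on $K$.

**Connection with Fourier PCA.** The diagonal form in Lemma 1 is the basis of the ICA methods of Yeredor (2000) and Goyal et al. (2014), and searching among regression residuals goes back to Shimizu et al. (2011). Fourier PCA uses a random frequency, which spreads over all $d$ noises and so sees each of them only weakly. RR concentrates the frequency on one noise. The residual $u_j$ serves only to choose the frequency, while the estimate itself is an eigenvector of a nearly diagonal matrix. As a result, errors do not accumulate along the causal order.

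## 4 THEORETICAL ANALYSIS

We begin with the guarantee for RR, which is proved in Appendix A.

**Theorem 1 (Guarantee for RR).** There is a constant $C$, depending only on $K$, with the following property. Under Assumption 1, let $\varepsilon,\delta\in(0,1)$ and
$$n\ \ge\ e^{C/\Delta^2}\,d\,\Big(dL^4+\frac{L^8}{\varepsilon^2}\Big)\log\frac{2dL}{\varepsilon\delta}.$$
Then $\max_j|\hat B_j-B_j|\le\varepsilon$ with probability at least $1-\delta$. The runtime is $O(e^{C/\Delta^2}nd^4)$.

No lower bound on the edge weights is required. If all nonzero weights exceed $2\varepsilon$ in absolute value, thresholding $\hat B$ at $\varepsilon$ returns the exact graph.

**Hiding a Causal Order.** For $\iota\in[D]^k$, let $\mathsf{Par}_\iota$ be the law on $\{\pm1\}^{k\times D}$ with density $1+\frac12\prod_{j=1}^kx_{j,\iota_j}$ relative to the uniform law $\mathsf{Par}_0$. The next result, proved in Appendix B, converts these laws into causal models.

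**Theorem 2 (Reduction from sparse parity).** For every $k\geq1$ there is $c_k>0$ such that the following holds for all large $D$, with $d=(2k+1)D$. There are models $P_0$ and $(P_\iota)_{\iota\in[D]^k}$ in $\mathcal L(d,c_k/\sqrt{\log d},d^2)$, and a randomized map $\Psi$ that does not depend on $\iota$, such that:

1. $\Psi$ sends $\mathsf{Par}_0$ to $P_0$, and sends $\mathsf{Par}_\iota$ to a law within total variation $D^{-k}$ of $P_\iota$.
2. For every $\iota$, some edge of weight at least $2$ in $P_0$ is absent from $P_\iota$.
3. $\Psi$ can be simulated, to within total variation $D^{-k}$, in time $O_k(d^2)$.

The model $P_0$ is a complete bipartite graph of causes and effects. In $P_\iota$, a hidden set of $k$ apparent effects precedes a hidden set of $k+1$ apparent causes. The difficulty is that *every* noise must be non-Gaussian in both models, so the hidden variables cannot be disguised as Gaussians. We resolve it with two nested lattices that both have orthogonal bases, but that agree on every coordinate subspace of dimension less than $k$.

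Periodic perturbations of a Gaussian are a familiar source of hardness when the hidden direction is arbitrary (Diakonikolas et al., 2017; Bruna et al., 2021). Here the hidden directions must also be triangular in the observed coordinates.

**The Threshold.** The two theorems combine into our main result, proved in Appendix C.

**Theorem 3 (When LiNGAM is tractable).** Let $\Delta_d\in(0,1]$.

(a) If $\liminf_d\Delta_d\sqrt{\log d}>0$, then RR learns $\mathcal L(d,\Delta_d,L)$ in time polynomial in $d$ and $L$.

(b) If $\Delta_d\sqrt{\log d}\to0$, then no polynomial SQ algorithm learns $\mathcal L(d,\Delta_d,d^2)$. Under Assumption 2, no polynomial-time algorithm learns it either.

The obstruction in (b) is computational. Exhaustive search distinguishes $P_0$ from the family $(P_\iota)$ with $O_k(\log d)$ samples (Remark 1).

## 5 DISCUSSION

Any amount of non-Gaussianity identifies a linear causal model, but efficient learning requires a distance of order $1/\sqrt{\log d}$ in the worst case. The lower bound is unconditional for SQ algorithms and rests on Assumption 2 for general ones. Its noises have smooth densities within a constant factor of a Gaussian density, so it does not depend on discreteness. Its proof applies equally to algorithms that output only the graph.

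Two questions remain. We have not shown that $e^{\Theta(1/\Delta^2)}$ is the exact cost below the threshold. Also, our hard models have a polynomially large condition number, and we do not know the threshold when $L$ is bounded.

## A PROOF OF THEOREM 1

In this appendix, constants depend only on $K$. Lemmas 1 and 2 are proved in Section A.5, together with a concentration bound.

### A.1 First Steps

For a small constant $c_1$, set
$$\rho=c_1\min\Big\{\frac{\mu^2}{T^2L^2\sqrt d},\ \frac{\varepsilon\mu}{TL^4}\Big\}.$$
Let $\hat\varphi$ be the empirical characteristic function of $s$. By Lemma 3 and the assumption on $n$, with probability at least $1-\delta$,
$$\|\nabla^r\hat\varphi(\xi)-\nabla^r\varphi(\xi)\|\le\rho\qquad\text{for all }|\xi|\le2T,\ r\in\{0,1,2\}.\tag{2}$$
We work on this event. Taking $\xi=0$ and $r=2$, the empirical second moment matrix $\Gamma$ of $s$ satisfies $\|\Gamma-I\|\le\rho$.

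Since $\hat\Sigma=A\Gamma A^\top$, the matrix $O=\hat\Sigma^{-1/2}A\Gamma^{1/2}$ is orthogonal. Step 2 commutes with orthogonal changes of coordinates, so we analyze it after applying $O^\top$. In these coordinates,
$$Z=\Gamma^{-1/2}s,\qquad\hat a_j=\Gamma^{1/2}a_j,\qquad w^v=W^\top\Gamma^{-1/2}v.$$

Let $|\xi|\le T$ and $\xi'=\Gamma^{-1/2}\xi$. At $\xi$, the empirical characteristic function of $Z$ and its first two derivatives equal
$$\hat\varphi(\xi'),\qquad \Gamma^{-1/2}\nabla\hat\varphi(\xi'),\qquad \Gamma^{-1/2}\nabla^2\hat\varphi(\xi')\Gamma^{-1/2}.$$
By (2), they are within $C\rho$ of $\varphi(\xi')$, $\nabla\varphi(\xi')$ and $\nabla^2\varphi(\xi')$, which have bounded norms. Hence $\|\hat M(\xi)-M(\xi')\|\le C\rho$. Since $|\xi'-\xi|\le CT\rho$, Lemma 1 gives
$$\|\hat M(\xi)-M(\xi)\|\le CT\rho\qquad\text{for all }|\xi|\le T.\tag{3}$$

### A.2 Accepted Vectors Are Accurate

Suppose that a matrix $H$ in Step 2 has a top eigenvalue gap of at least $\mu/2$. By (3) and Lemma 1, it is within $CT\rho\le\mu/8$ of a real diagonal matrix $H_0$. By Weyl's inequality, $H_0$ has a top gap $g\ge\mu/4$, so its top eigenvector is some $e_i$.

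The Davis–Kahan theorem (Yu et al., 2015) states that the top unit eigenvectors of $H$ and $H_0$ differ, up to sign, by at most $2^{3/2}\|H-H_0\|/g$. Therefore
$$\min_\pm|v\pm e_i|\le\zeta:=C_2T\rho/\mu,\tag{4}$$
where $C_2\ge1$. This bound does not depend on how $u_j$ was obtained. For $c_1$ small we have $\sqrt d\,\zeta\le1/10$. The overlap test in Step 2 then accepts $v$ exactly when the index $i$ has not been found before.

### A.3 Every Round Accepts a Vector

Let $J\ne[d]$ be the set of indices found so far, and let $j$ be the first index outside $J$ in a causal order. All ancestors of $j$ lie in $J$, so
$$a_j-\sum_{i\in J}\langle a_j,e_i\rangle e_i=\sigma_je_j .$$
Up to signs, the matrix with columns $v\in\mathcal V$ is within $\sqrt d\,\zeta$ of the matrix with columns $(e_i)_{i\in J}$. Thus
$$\Big\|\sum_{v\in\mathcal V} vv^\top-\sum_{i\in J}e_ie_i^\top\Big\|\le3\sqrt d\,\zeta.$$
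Also $|a_j|\le L$, $|\hat a_j-a_j|\le L\rho$ and $\sigma_j\ge1/L$. It follows that $|u_j-e_j|\le CL^2\sqrt d\,\zeta$.

By Lemma 2, there is $t_*\in[0,T]$ with $|m_j(t_*)|\ge\mu$. For the nearest grid point $t$, Lemma 1 and (3) give
$$\|\hat M(tu_j)-m_j(t_*)e_je_j^\top\|\le C\big(T\rho+c_0\mu+TL^2\sqrt d\,\zeta\big)\le\mu/10,$$
provided $c_0$ and $c_1$ are small. One of the four matrices $H$ is therefore within $\mu/10$ of $he_je_j^\top$ for some $h\ge\mu/\sqrt2$.

The top gap of this matrix is at least $h-\mu/5>\mu/2$. Its top eigenvector satisfies $hv_j^2\ge h-\mu/5$, so $v_j^2\ge0.7$. Hence (4) holds with $i=j$, and this matrix passes both tests. The round therefore accepts some vector.

### A.4 Conclusion

After $d$ rounds, each $j$ has exactly one vector $v(j)\in\mathcal V$ within $\zeta$ of $\pm e_j$. Step 3 is unaffected by signs, so we take the sign to be positive. Writing $W_j$ for row $j$ of $W$, we obtain
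$$|w^{v(j)}-W_j|\le CL\zeta\le1/(4L).$$

Since $W_{jj}\ge1/L$, every pair $(v(j),j)$ is eligible in Step 3. A pair $(v(j),i)$ with $i\ne j$ is eligible only if $B_{ji}\ne0$. Any other perfect matching would thus produce a directed cycle, so Step 3 matches $v(j)$ to $j$.

Finally, $B_j=e_j-W_j/W_{jj}$, $|W_j|\le L$ and $w_j^{v(j)}\ge1/(2L)$. Therefore $|\hat B_j-B_j|\le CL^4\zeta\le\varepsilon$.

The algorithm forms and diagonalizes $O(d^2T/\mu)$ matrices, each in time $O(nd^2)$. This gives the runtime. ∎

### A.5 Supporting Lemmas

*Proof of Lemma 1.* We have $\varphi(\xi)=\prod_j\varphi_j(\xi_j)$. Differentiating shows that the off-diagonal entries of $M$ vanish and that
$$M_{jj}(\xi)=m_j(\xi_j)\prod_{i\ne j}\varphi_i(\xi_i)^2.$$
Since $m_i(0)=0$, the formula for $M(te_j)$ follows.

Independence gives $\mathbb E\langle v,s\rangle^4\le C$ for unit vectors $v$. By Hölder's inequality, all derivatives of $\varphi$ of order at most three along unit vectors are bounded by $C$. This gives the Lipschitz bound. ∎

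*Proof of Lemma 2.* We drop the index $j$. Let $V$ be an independent variable with density proportional to $(\sin(x/6)/x)^6$. It has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. Set $C_0=\max\{1,4\|V\|_{L^2}\}$ and
$$g=\max_{|t|\le T}|\varphi(t)-e^{-t^2/2}|\le2.$$

Let $f_1$ and $f_2$ be the densities of $s+V/T$ and $G+V/T$, where $G$ is standard Gaussian. The triangle inequality gives $W_2(f_1,f_2)\ge\Delta/2$, and Fourier inversion gives $\|f_1-f_2\|_\infty\le Tg/\pi$. Using a coupling that leaves the common mass in place, for every $R>0$,
$$\frac{\Delta^2}4\le2\int x^2|f_1-f_2|\,dx\le R^3Tg+\frac{C}{R^2}.$$
Taking $R$ to be a large multiple of $1/\Delta$ yields $g\ge c\Delta^6$.

Now set $\eta=\frac12T^2e^{T^2+2}\max_{[0,T]}|m|$, and suppose that $\eta<1$. Near zero, write $\varphi(t)=e^{\psi(t)-t^2/2}$ with $\psi(0)=\psi'(0)=0$. Then $\psi''=m/\varphi^2$. As long as $t\le T$ and $|\psi|\le1$ on $[0,t]$, we have $|\varphi|^2\ge e^{-T^2-2}$ on that interval, and integrating twice gives $|\psi(t)|\le\eta<1$.

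By continuity, the representation and the bound extend to $[0,T]$. Conjugate symmetry then gives $g\le e^\eta-1\le2\eta$. The inequality $g\le2\eta$ is trivial when $\eta\ge1$. In both cases,
$$\max_{[0,T]}|m|\ge c\Delta^6T^{-2}e^{-T^2-2}\ge e^{-C_1/\Delta^2}.\qquad∎$$

**Lemma 3.** Let $\rho\in(0,1)$. If $n\ge C\rho^{-2}d\log(2dT/(\rho\delta))$, then (2) holds with probability at least $1-\delta$.

*Proof.* The differences in (2) are Lipschitz in $\xi$, with constant at most the sum of the empirical and true means of $(1+|s|)^3$. By Markov's inequality, this sum is at most $Cd^{3/2}/\delta$ with probability at least $1-\delta/2$. It therefore suffices to prove (2), with $\rho/2$ in place of $\rho$, on a net of at most $(CTd^{3/2}/(\rho\delta))^d$ frequencies.

Treating real and imaginary parts separately, each norm is at most four times the largest deviation of the empirical mean of $\langle v,s\rangle^re^{\mathrm i\langle\xi,s\rangle}$, where $v$ ranges over a $1/4$-net of the sphere of size at most $9^d$. These variables have bounded sub-exponential norm. By Bernstein's inequality, each deviation exceeds $\rho/8$ with probability at most $4e^{-cn\rho^2}$. A union bound completes the proof. ∎

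## B PROOF OF THEOREM 2

In this appendix, constants may depend on $k$. Set
$$p=2k+1,\qquad G=\{1,\dots,k\},\qquad F=\{k+1,\dots,p\},\qquad\theta=(k(k+1))!\,.$$
Call a set $S\subseteq[p]$ *wide* if it contains $G$ or contains $F$. We write $\mathbf 1_S=\sum_{l\in S}e_l$.

### B.1 Two Orthogonal Lattices

In $\mathbb R^p$, define
$$v_l=e_l+\theta\mathbf 1_F\quad(l\in G),\qquad v_l=e_l\quad(l\in F).$$
Let $o_1,\dots,o_p$ be the Gram–Schmidt orthonormalization of $v_1,\dots,v_p$.

**Lemma 4.** There are $\lambda_1,\dots,\lambda_p>0$ such that the lattice $\Lambda=\bigoplus_r\lambda_r\mathbb Z\,o_r$ strictly contains $\mathbb Z^p$, and the set $S(\gamma)=\{l:\gamma_l\notin\mathbb Z\}$ is wide for every $\gamma\in\Lambda\setminus\mathbb Z^p$.

*Proof.* Let $\Pi_r$ be the orthogonal projection onto $\mathrm{span}(v_1,\dots,v_r)$, with $\Pi_0=0$. Define
$$\Lambda=\sum_{r=1}^p\Pi_r\mathbb Z^p=\sum_{r=1}^p(\Pi_r-\Pi_{r-1})\mathbb Z^p .$$
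The projections are rational matrices. Each group in the second sum is therefore a nonzero discrete subgroup of $\mathbb Ro_r$, so $\Lambda$ has the stated form. It contains $\Pi_p\mathbb Z^p=\mathbb Z^p$, as well as $\Pi_1e_1=v_1/|v_1|^2\notin\mathbb Z^p$.

For $r\le k$, the Gram matrix of $v_1,\dots,v_r$ is $I+\theta^2(k+1)\mathbf 1\mathbf 1^\top$. Its inverse is $I-\theta^2(k+1)\mathbf 1\mathbf 1^\top/q_r$, where $q_r=1+\theta^2(k+1)r$. With $w_r=v_1+\dots+v_r$, this gives
$$\Pi_r\mathbb Z^p\subseteq\mathbb Z^p+\mathbb Z\,w_r/q_r.\tag{5}$$
Every coordinate of $w_r$ in $F$ equals $\theta r$, which is coprime to $q_r$.

For $k<r<p$, the range of $I-\Pi_r$ is spanned by the vectors $e_l-\theta\mathbf 1_G$ with $l>r$. Their Gram matrix is $I+\theta^2k\mathbf 1\mathbf 1^\top$. Hence (5) holds again, with $w_r$ the sum of these vectors and $q_r=1+\theta^2k(p-r)$. Every coordinate of $w_r$ in $G$ equals $-\theta(p-r)$, which is coprime to $q_r$.

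The $2k$ integers $(q_r-1)/\theta^2$ are the numbers $(k+1)i$ and $ki$ for $i\in[k]$. They are distinct and at most $k(k+1)$, so their pairwise differences divide $\theta$. A prime dividing two of the $q_r$ would then divide $\theta$, which is impossible because $q_r\equiv1\pmod\theta$. The $q_r$ are therefore pairwise coprime.

By (5), every $\gamma\in\Lambda$ is congruent modulo $\mathbb Z^p$ to $\sum_{r<p}z_rw_r/q_r$ for some integers $z_r$. If $\gamma\notin\mathbb Z^p$, there is an $r$ such that $q_r$ does not divide $z_r$. The $r$-th term is then non-integer on all of $F$ if $r\le k$, and on all of $G$ if $r>k$. The other terms have denominators coprime to $q_r$, so they cannot cancel it. ∎

### B.2 The Noise Laws

Let $\mathcal C$ be a set of representatives of the finitely many nonzero cosets of $\mathbb Z^p$ in $\Lambda$, and let $R=2^p|\mathcal C|$. Choose $b>0$, depending only on $k$, so large that
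$$\sum_{\xi\in\Lambda\setminus\{0\}}e^{-b|\xi|^2}\le\frac1{10},\qquad\sum_{z\in\gamma_l+\mathbb Z}e^{-bz^2}\le\frac1{5R}\quad\text{for all }\gamma\in\mathcal C,\ l\in S(\gamma).\tag{6}$$
Let $\omega=C_k\sqrt{\log D}$, where $C_k$ is fixed in Lemma 5.

For $\lambda\in\{1,\lambda_1,\dots,\lambda_p\}$, let $\nu_\lambda$ be the law whose density relative to $\mathcal N(0,1)$ is proportional to
$$\sum_{z\in\lambda\mathbb Z}e^{-bz^2+\mathrm i\omega zy}.$$
This function is real and even, and by (6) it lies in $[0.9,1.1]$. Hence $\nu_\lambda$ is centered, its relative density lies in $[9/11,11/9]$, and so does its variance $\varsigma^2$. Its standardization $s$ satisfies $\mathbb Ee^{s^2/9}\le\frac{11}9(1-\frac{22}{81})^{-1/2}<2$.

The characteristic function of $\nu_\lambda$ at $\omega\lambda$ is a sum of positive terms, and the term $z=-\lambda$ is at least $e^{-b\lambda^2}/1.1$. Testing against the $\omega\lambda$-Lipschitz function $\cos(\omega\lambda y)$ gives
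$$W_2\big(\nu_\lambda,\mathcal N(0,\varsigma^2)\big)\ge W_1\big(\nu_\lambda,\mathcal N(0,\varsigma^2)\big)\ge\frac{e^{-b\lambda^2}/1.1-e^{-\varsigma^2\omega^2\lambda^2/2}}{\omega\lambda}.$$
For large $D$, the standardized laws therefore satisfy the noise conditions of Assumption 1 with $\Delta=c_k/\sqrt{\log d}$.

Write $\nu=\nu_1$. Let $Q$ be the law on $\mathbb R^p$ whose density relative to $\mathcal N(0,I)$ is proportional to
$$\Theta(y)=\sum_{\xi\in\Lambda}e^{-b|\xi|^2+\mathrm i\omega\langle\xi,y\rangle}.$$
Both $\Theta$ and the Gaussian density factorize in the basis $(o_r)$. Under $Q$, the variables $\langle o_r,y\rangle$ are thus independent with laws $\nu_{\lambda_r}$. The next lemma describes $Q$ in the standard basis.

**Lemma 5.** For $C_k$ large enough, $Q$ is within total variation $D^{-k}$ of a law $\tilde Q$ whose density relative to $\nu^{\otimes p}$ is
$$\frac1R\sum_{a=1}^R\Big(1+\frac12\prod_{l\in S_a}\psi_{a,l}(y_l)\Big).\tag{7}$$
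Here each $S_a$ is wide, and each $\psi_{a,l}:\mathbb R\to[-1,1]$ has mean zero under $\nu$.

*Proof.* Set $\vartheta_c(y)=\sum_{z\in c+\mathbb Z}e^{-bz^2+\mathrm i\omega zy}$ and $h_c=\vartheta_c/\vartheta_0$. Splitting $\Theta$ into cosets shows that the density of $Q$ relative to $\nu^{\otimes p}$ is proportional to the real function
$$f(y)=1+\sum_{\gamma\in\mathcal C}\ \prod_{l\in S(\gamma)}h_{\gamma_l}(y_l).$$
Let $\kappa>0$ be the smallest distance to $\mathbb Z$ among the numbers $c=\gamma_l$ in this formula. For each of them, (6) gives $|h_c|\le1/(4R)$ and
$$0\le\int h_c\,d\nu=\frac{\sum_{z\in c+\mathbb Z}e^{-bz^2-\omega^2z^2/2}}{\sum_{z\in\mathbb Z}e^{-bz^2-\omega^2z^2/2}}\le e^{-\omega^2\kappa^2/2}.$$

Replace each $h_c$ in $f$ by $h_c-\int h_c\,d\nu$, and let $\tilde f$ be the real part of the result. For $C_k$ large,
$$\|f-\tilde f\|_\infty\le p|\mathcal C|e^{-\omega^2\kappa^2/2}\le D^{-k}.$$

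Expanding into real and imaginary parts writes $\tilde f-1$ as a sum of at most $R$ products over wide sets. The factors are real, centered under $\nu$, and bounded by $1/(2R)$. Add zero products to obtain exactly $R$ terms, and multiply one factor of each product by $2R$. This puts $\tilde f$ in the form (7), so it is a probability density.

Finally, $|\int f\,d\nu^{\otimes p}-1|\le D^{-k}$. After normalization, $f$ is therefore within $2D^{-k}$ of $\tilde f$ in $L^1(\nu^{\otimes p})$. ∎

### B.3 The Causal Models

Index the $d=pD$ variables by $(l,i)\in[p]\times[D]$. Given a random array $U$, define
$$X_{l,i}=U_{l,i}\quad(l\in F),\qquad X_{l,i}=U_{l,i}+\theta\sum_{l'\in F}\sum_{i'\in[D]}X_{l',i'}\quad(l\in G).\tag{8}$$

**The Model $P_0$.** Take $U\sim\nu^{\otimes pD}$. Then (8) is a model of the form (1), with an edge of weight $\theta\ge2$ from every $F$-variable to every $G$-variable.

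**The Model $P_\iota$.** Define $\pi:[p]\to[k]$ by $\pi(l)=l$ on $G$ and $\pi(l)=\min\{l-k,k\}$ on $F$. This map sends every wide set onto $[k]$. Call the $p$ positions $(l,\iota_{\pi(l)})$ *marked*. Let the vector $U^*$ of marked entries have law $Q$, and let all other entries be independent of it and i.i.d. with law $\nu$. Define $X$ by (8).

Let $Y$ be the sum of the unmarked $F$-variables. The marked variables are then
$$X_l^*=\langle v_l,U^*\rangle+\theta Y\quad(l\in G),\qquad X^*_l=\langle v_l,U^*\rangle\quad(l\in F).$$
Order the variables as follows: first the unmarked $F$-variables, then $X_1^*,\dots,X^*_p$, and last the unmarked $G$-variables.

By Gram–Schmidt, $X_l^*$ is a linear combination of $Y,X_1^*,\dots,X^*_{l-1}$ plus a positive multiple of $\langle o_l,U^*\rangle$. The unmarked variables keep their equations (8), which respect this order. The resulting noises are the variables $\langle o_l,U^*\rangle$ and the unmarked entries of $U$, and they are independent. Hence $P_\iota$ is a model of the form (1). It has no edge from $X_{k+1}^*$ to $X_1^*$, which proves claim 2.

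**Conditioning.** In all these models $X=(I+B_0)U$, where $B_0$ is the coefficient matrix of $P_0$. We have $(I+B_0)^{-1}=I-B_0$ and $\|B_0\|\le\theta d$. The eigenvalues of $\mathrm{Cov}(U)$ lie in $[9/11,11/9]$. Assumption 1 therefore holds with $L=d^2$ for large $D$.

### B.4 Conclusion

Given $x\in\{\pm1\}^{k\times D}$, the map $\Psi$ proceeds as follows.

1. Draw $a$ uniformly from $[R]$.
2. Independently for each $(j,i)\in[k]\times[D]$, draw signs $(z_{l,i})_{l\in S_a\cap\pi^{-1}(j)}$ uniformly, subject to their product being $x_{j,i}$. The index set is nonempty because $S_a$ is wide.
3. Independently draw $U_{l,i}$ from $(1+z_{l,i}\psi_{a,l})\,\nu$ if $l\in S_a$, and from $\nu$ otherwise.
4. Return the vector $X$ given by (8).

Suppose that $x$ has density $1+\beta\prod_jx_{j,\iota_j}$, where $\beta\in\{0,1/2\}$. Given $a$, the array $z$ has density $1+\beta\prod_{l\in S_a}z_{l,\iota_{\pi(l)}}$ relative to the uniform law. Averaging over $z$, the density of $U$ relative to $\nu^{\otimes pD}$ is
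$$1+\beta\prod_{l\in S_a}\psi_{a,l}(U^*_l).$$

For $\beta=0$, the output has law $P_0$. For $\beta=1/2$, averaging over $a$ gives the construction of $P_\iota$ with $\tilde Q$ in place of $Q$. Lemma 5 then proves claim 1.

Step 3 samples from a fixed number of one-dimensional laws whose densities relative to $\mathcal N(0,1)$ are at most $3$. Rejection sampling, with the series and the number of trials both truncated at $O_k(\log^2d)$, has total error at most $D^{-k}$. This proves claim 3. ∎

**Remark 1.** Fix $\gamma\in\mathcal C$. The array $U$ is a known linear function of $X$. The statistic $\cos(\omega\langle\gamma,U^*\rangle)$, computed at the positions marked by $\iota$, has mean at least $e^{-b|\gamma|^2}/1.1$ under $P_\iota$ and mean $o(1)$ under $P_0$. By Hoeffding's inequality and a union bound, trying all $D^k$ values of $\iota$ distinguishes the two cases with $O_k(\log d)$ samples.

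## C PROOF OF THEOREM 3

Part (a) follows from Theorem 1, because $e^{C/\Delta_d^2}=d^{O(1)}$.

For part (b), note that for every fixed $k$ the models of Theorem 2 belong to $\mathcal L(d,\Delta_d,d^2)$ once $D$ is large. By claim 2 of that theorem, no output $\hat B$ is correct for both $P_0$ and $P_\iota$.

**Statistical Queries.** We use the argument of Blum et al. (1994). Suppose that an algorithm learns the class with $d^C$ queries of tolerance $\tau=d^{-C}$, and fix $k>3C$. Answer every query $f$ with $\mathbb E_{P_0}f$.

The function $g(x)=\mathbb Ef(\Psi(x))$ takes values in $[-1,1]$. Let $\hat g(\iota)$ be its Fourier coefficient at the character $\prod_jx_{j,\iota_j}$. By claim 1,
$$|\mathbb E_{P_\iota}f-\mathbb E_{P_0}f|\le\tfrac12|\hat g(\iota)|+2D^{-k}.$$
For large $D$ we have $2D^{-k}\le\tau/2$. By Bessel's inequality, at most $\tau^{-2}$ values of $\iota$ satisfy $|\hat g(\iota)|>\tau$. For each outcome of the algorithm's coins, the answers are therefore valid for all but $d^{3C}=o(D^k)$ values of $\iota$.

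By averaging, there is an $\iota$ for which all the answers are valid with probability $1-o(1)$. The algorithm then gives the same output on $P_0$ and $P_\iota$ with probability $1-o(1)$. It cannot be correct on both with probability $3/4$.

**Polynomial Time.** Suppose that an algorithm learns the class in time $d^C$, and let $k>C$. Run it on samples passed through $\Psi$, and check whether its output is within $1/4$ of $B_0$ entrywise. It reads at most $d^C$ samples, so the total simulation error is at most $2d^CD^{-k}=o(1)$. We obtain a test that distinguishes $\mathsf{Par}_0$ from every $\mathsf{Par}_\iota$ with probability at least $2/3$, in time $O_k(D^{C+2})$. Repeating it $O(\log D)$ times reduces its error probability to $D^{-2}$.

Now consider a $k$-sparse noisy parity with support $S$, padded with irrelevant variables so that $N=kD$. Partition the variables at random into $k$ blocks of size $D$. With probability at least $k!/k^k$, each block contains exactly one element of $S$. In that case, multiplying the first block by the label $y$ produces samples from $\mathsf{Par}_\iota$, where $\iota$ lists the positions of $S$.

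Replacing one coordinate by a fresh random sign turns this law into $\mathsf{Par}_0$ if the coordinate belongs to $S$, and leaves it unchanged otherwise. Hence $N$ calls to the test recover $S$. We repeat the procedure for $O_k(1)$ random partitions and check each candidate set on fresh samples.

This solves the $k$-sparse problem in time $O_k(N^{C+4})$ for every $k>C$, contradicting Assumption 2. ∎
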